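# Nearly Tight Gap-Dependent Memory-Regret Trade-Off for Sliding-Window Streaming Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In sliding-window streaming multi-armed bandits (MAB), $n$ arms arrive one by one, only the latest $W$ are valid, and at most $m$ can be stored. After each arrival the player makes $L$ pulls and competes with the best valid arm. Braverman, Wang, Wang and Zhou (2026) introduced the model, showed that $o(W)$ memory forces worst-case regret linear in $L$, and asked for gap-dependent regret bounds. We answer their question. For a constant $\alpha\ge1$, we study the least $F$ for which regret $F\sum_i\Delta_i^{1-2\alpha}$ can be guaranteed, where $\Delta_i$ is the smallest positive gap of arm $i$ in any window.

The answer depends on the *depth* $s$ of the stream, the largest number of surviving arms that are simultaneously better than every arm seen after them. For $4\le s\le m\le W/2$ and $L\ge\mathrm{poly}(W)$, the optimal $F$ is $\big(\frac{WL}{m-s+1}\big)^{\frac1{\alpha+1}}$. This is tight up to a constant when $m\ge s\sqrt{\log W}$, and up to $O_\alpha\big((\log W)^{\frac{\alpha}{\alpha+1}}\big)$ otherwise. As soon as $m<s$, the optimal $F$ is linear in $L$. It equals $\Theta_\alpha\big(\frac{WL}{m(W+m^{2\alpha})}\big)$ when $s>2m$, a case that includes unrestricted streams. As a by-product, for $m\le W/2-1$ the minimax regret over $T=nL$ pulls is $\Theta(T/m)$, which improves the previous lower bound $\Omega(T/W^2)$.

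## 1 Introduction

In streaming stochastic MAB, arms arrive one at a time and the player can keep only $m$ of them. A discarded arm is lost for good. Ye, Ye's coauthors Zhang and Zhao [YZZ25] determined the gap-dependent regret of this game. With $T$ rounds and memory at most a constant fraction of the arms, it is $\Theta_\alpha\big((T/m)^{\frac1{\alpha+1}}\sum_i\Delta_i^{1-2\alpha}\big)$ for every $\alpha\ge1$. The subscript $\alpha$ indicates constants that depend only on $\alpha$.

Braverman, Wang, Wang and Zhou [BWWZ26] recently added expiration to the model. Only the latest $W$ arms are valid, and each pull is compared with the best arm of the current window. An arm that is poor today may become optimal when its predecessors expire, so keeping one good arm is no longer enough. Indeed, they proved that $o(W)$ memory forces $\Omega(T/W^2)$ regret. In their conclusion they point to [YZZ25] and pose gap-dependent regret in the sliding-window model as an open question.

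Their lower bound relies on long decreasing sequences of means, which are hard even for a player who knows the means. This leaves two things to determine: which streams allow a small memory to avoid linear regret, and what it costs to learn the means on those streams.

### 1.1 Our results

Call an arm a *leader* if it remains valid at the next arrival and is strictly better than every arm that has arrived after it. The *depth* of a stream is the largest number of simultaneous leaders. It is at most $W-1$, and it is $O(\log n)$ with high probability when the order is random.

Let $F_\alpha(m,s)$ be the least $F$ such that some algorithm with memory $m$ has expected regret at most $F\sum_i\Delta_i^{1-2\alpha}$ on all streams of depth at most $s$. The algorithm does not know the gaps. Table 1 lists our bounds.

**Table 1.** Results for sliding-window streaming MAB, with $L$ large and $T=nL$.

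| | Bound | Range |
|---|---|---|
| [BWWZ26] | minimax regret $\Omega(T/W^2)$ | $m=o(W)$ |
| [BWWZ26] | minimax regret $O(n\sqrt{WL})$ | whole window stored |
| This work | minimax regret $\Theta(T/m)$ | $m\le W/2-1$ |
| This work | $F_\alpha=\Theta_\alpha\big(\frac{WL}{m(W+m^{2\alpha})}\big)$ | $2m<s$ |
| This work | $F_\alpha=\Omega_\alpha\big(\frac{L}{m(W+m^{2\alpha})}\big)$ | $m<s$ |
| This work | $F_\alpha=\big(\frac{WL}{m-s+1}\big)^{\frac1{\alpha+1}}$ up to $O_\alpha\big((\log W)^{\frac\alpha{\alpha+1}}\big)$ | $4\le s\le m\le W/2$ |
| This work | $F_\alpha=\Theta_\alpha\big((\frac{WL}{m})^{\frac1{\alpha+1}}\big)$ | $s\ge4,\ s\sqrt{\log W}\le m\le W/2$ |

For every $s\ge4$, the dependence on $L$ has two exact thresholds. It is linear for $m<s$, it is $L^{\frac1{\alpha+1}}$ for $s\le m\le W-2$, and it is at most logarithmic for $m\ge W-1$. Between the thresholds, what matters is the memory in excess of the depth.

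We do not remove the logarithmic factor in Table 1 or give the matching lower bound for $s\in\{2,3\}$. When $s\le m$ and $W-m=o(W)$, our bounds match in $L$ but not in $W$ and $m$.

The proofs start from two ideas of [YZZ25]. Their upper bound samples every arm a fixed number of times and blames the loss of the best arm on an arm that outscored it. Random pairing leaves each arm with only a $1/m$ share of the blame. In a sliding window an older arm cannot stand in for a newer one, so arms cannot be paired freely. We instead give each block of about $W/(m-s+1)$ consecutive windows its own *guard* arm. The arms near the two ends of a window are covered by an approximate list of leaders.

Their lower bound pairs a best arm retention instance with a twin in which a perfect arm arrives later and makes all exploration expensive. A direct copy is too weak here. An arm stays optimal for long only if many worse arms precede it, and these arms enlarge the twin's regret allowance. We dilute the allowance with a rising ramp of retention problems, any of which may turn out to be the last.

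### 1.2 Related work

Bandits with bounded arm memory were studied in [LSPY18], and the streaming model in [AW20]. Minimax regret without expiration is treated in [MPK21, AKP22, Wan23, HYZ25]. Hiding a better arm at the end of the stream goes back at least to [MPK21], and best arm retention was isolated in [HYZ25, CHZ24]. Gap-dependent bounds without expiration appear in [AKP22, LZWL23, YZZ25]. With unlimited memory, our game is a case of sleeping bandits [KNS10].

Keeping the suffix maxima is the standard way to maintain a sliding-window maximum (see [DGIM02]). Our approximate version is related to smooth histograms [BO07] and to the bucket algorithm for $\varepsilon$-exploration in [BWWZ26]. It also borrows the doubling rule of [CCFM97].

## 2 Preliminaries

**Sliding-window streaming MAB.** Arm $i\in[n]$ yields independent rewards in $[0,1]$ with mean $\mu_i$. The game has $n$ epochs of $L$ pulls each, and arm $t$ arrives at the start of epoch $t$. Let
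$$V_t=\{i\in[n]:t-W<i\le t\},\qquad U_t=\{i\in[n]:t-W+1<i\le t\}$$
be the window and the part of it that survives the epoch. During epoch $t$ the *available* arms are $A_t=M_{t-1}\cup\{t\}$, where $M_0=\emptyset$. At the end of the epoch the player chooses a memory $M_t\subseteq A_t\cap U_t$ with $|M_t|\le m$. With $\mu_t^*=\max_{i\in V_t}\mu_i$, a pull of arm $i$ in epoch $t$ costs $\Delta_{i,t}=\mu^*_t-\mu_i$. The regret $R$ is the total cost.

We assume $W\ge3$, $n\ge3W$ and $1\le m\le W-2$ unless stated otherwise. "$L$ is large" means $L\ge W^{c_\alpha}$ for a suitable constant $c_\alpha$. This condition does not involve $n$ or the gaps.

The definition in [BWWZ26] allows unequal epoch lengths and has one epoch for each of the $n-W+1$ full windows. Our proofs apply when all lengths are within a constant factor of $L$. They also apply when the first $W$ arrivals share one epoch: the initial samples of these arms fit into that epoch, and our hard instances begin with $W$ arms of mean $1$.

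**Depth.**

**Definition 1.** An arm $i\in U_t$ is a *leader at time $t$* if $\mu_i>\mu_j$ for all $i<j\le t$. The *depth* of an instance is the maximum over $t$ of the number of leaders.

We consider depth bounds $s\le W-1$, so $s=W-1$ imposes no restriction. If distinct means arrive in random order, the $k$-th newest arm is a leader with probability $1/k$, independently over $k\le |U_t|$. The number $Y$ of leaders therefore satisfies $\mathbb E\,2^Y\le\prod_{k<W}(1+1/k)=W$. By Markov's inequality and a union bound, the depth is at most $\log_2(nW/\delta)$ with probability $1-\delta$.

**Gap-dependent bound.** Let $S$ be the set of arms that are suboptimal in some window containing them. For $i\in S$, let $\Delta_i$ be the smallest positive $\Delta_{i,t}$ with $i\in V_t$. Put
$$H_\alpha=\sum_{i\in S}\Delta_i^{1-2\alpha},\qquad\text{so that}\quad |S|\le H_1\le H_\alpha .$$

**Definition 2.** $F_\alpha(m,s)$ is the infimum of all $F$ for which some algorithm with memory $m$ satisfies $\mathbb E_\nu[R]\le F\cdot H_\alpha(\nu)$ on every instance $\nu$ of depth at most $s$.

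Our algorithms store $O(1)$ numbers per stored arm. Our lower bounds allow the player to remember the entire history.

**Retention loss.** The loss caused by the memory in epoch $t$ is
$$\ell_t=\mu^*_t-\max_{j\in A_t}\mu_j .$$
The next lemma reduces regret to this quantity. By UCB [ACF02] we mean pulling an available arm that maximizes its empirical mean plus $\sqrt{2\log(WL)/u}$, where $u$ is its number of pulls so far.

**Lemma 3.** Suppose that in each epoch the player pulls the new arm $K$ times, where $1\le K\le L$, and then runs UCB. Then
$$\mathbb E[R]\le(K+2)|S|+2L\sum_t\mathbb E[\ell_t]+\min\Big\{64\log(WL)H_1,\ 12n\sqrt{WL\log(WL)}\Big\}.$$

In particular, if $m\ge W-1$, storing every valid arm gives regret $O(\log(WL)H_1)$. For the lower bound we use a standard change of measure. Let $T_j$ be the total number of pulls of arm $j$.

**Lemma 4.** Let $\nu,\nu'$ be Bernoulli instances that agree on all arms up to $\tau$ except arm $j$. Suppose its means are $v$ and $v+\varepsilon$ respectively, both in $[1/4,1/2]$. Every event $E$ determined by $M_\tau$ satisfies
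$$\Pr\nolimits_\nu[E]\le2\Pr\nolimits_{\nu'}[E]+6\varepsilon^2\,\mathbb E_\nu[T_j].$$

Both lemmas are proved in Appendix A.

## 3 Gap-Dependent Regret Upper Bounds

We use one algorithm with two choices of parameters, one for $m\ge s$ and one for arbitrary streams.

### 3.1 The algorithm

The *score* $X_i$ of arm $i$ is the average of its first $K$ rewards. The memory depends only on the scores. Write
$$\sigma=K^{-1/2},\qquad\xi_i=X_i-\mu_i,\qquad Z_t=\max\{|\xi_i|:i\in[n],\ t-3W<i\le t\}.$$
Hoeffding's inequality gives $\Pr[|\xi_i|>x\sigma]\le2e^{-2x^2}$. Together with a union bound, this yields the moment bounds
$$\|\xi_i\|_{2\alpha}=O_\alpha(\sigma),\qquad\|Z_t\|_{2\alpha}=O_\alpha\big(\sigma\sqrt{\log W}\big).\tag{1}$$

The memory is divided between a ladder and a set of guards.

> **Algorithm 1.** Input: $W,m,L$, a sample size $K$, and an integer $0\le s\le m$.
>
> 1. Set $r=\lceil(m+s)/2\rceil$ and $B=\min\{W,\lceil2W/(m-r)\rceil\}$, with $B=W$ if $r=m$.
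> 2. In each epoch $t$:
>    - pull arm $t$ exactly $K$ times and record $X_t$;
>    - run UCB on $A_t$ for the rest of the epoch;
>    - update the ladder (Algorithm 2) and the guards (Algorithm 3);
>    - let $M_t$ consist of the holders of the ladder and the guards that lie in $U_t$.

Let $q=m-s+1$. If $q\ge6$, then $m-r=\lfloor(q-1)/2\rfloor\ge q/3$. Hence in all cases
$$r\ge\max\{s,m/2\},\qquad B\le7W/q.\tag{2}$$

**The ladder.** The ladder is an initially empty list of *rungs* $(o_1,j_1),\dots,(o_p,j_p)$ with $o_1\le j_1<o_2\le j_2<\cdots$. The *holder* $j_k$ is a stored arm. Of the *origin* $o_k$ we keep only the index and the score $y_k=X_{o_k}$, which we call the *height* of the rung.

Merging rungs $k$ and $k+1$ produces a rung with holder $j_{k+1}$ and with whichever origin has the larger score, the later one in a tie. Given a tolerance $\theta$, the procedure PRUNE repeatedly merges rungs $k,k+1$ for the smallest $k$ with $y_k-y_{k+1}\le\theta$, until there is no such $k$. We then call the list *separated*.

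> **Algorithm 2.** Ladder update at the end of epoch $t$.
>
> 1. If $t\equiv1\pmod W$, set $\theta\leftarrow\sigma$.
> 2. Append the rung $(t,t)$ and PRUNE.
> 3. If $o_1=t-W+1$: delete the first rung if $j_1=o_1$; otherwise set $o_1\leftarrow j_1$ and PRUNE.
> 4. While there are more than $r$ rungs, set $\theta\leftarrow2\theta$ and PRUNE.

After step 3, all origins and holders lie in $U_t$. Each update ends with a separated list, and step 1 preserves separation. Let $\Theta_t$ be the largest tolerance used in the updates $t-W+1,\dots,t-1$, or $\sigma$ if there are none. Let $\psi_t$ be an available arm of highest score in epoch $t$.

**Lemma 5.** For every $t$:

1. $X_{\psi_t}\ge X_i-12\Theta_t$ for all $i\in V_t$.
2. $\Theta_t\le\sigma+2/r$. If the depth is at most $s$, then also $\Theta_t\le\sigma+8sZ_t/r$.

*Proof.* Say that rung $k$ *covers* the arms $i$ with $j_{k-1}<i\le j_k$, where $j_0=0$.

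*Part 1.* Fix $j\in U_{t-1}$. We first show that, as long as $j$ is a holder before epoch $t$, the height of its rung is at most $X_j+6\Theta_t$.

This height starts at $X_j$. It rises only when a higher predecessor is merged into the rung, and then by at most $\theta$. After such a merge, the list up to this rung is separated, because PRUNE chose the smallest index. So the height rises at most once in each call of PRUNE. There are three kinds of calls.

- In step 2 the old list is separated, so every merge involves the last rung. This can raise the rung held by $j$ only when $j$ arrives.
- In step 3 only the first two rungs can merge. The result is the first rung and never has a predecessor again. This raises the rung held by $j$ at most once.
- In step 4 the tolerance doubles before every call. The updates $j,\dots,t-1$ meet at most two periods between resets of $\theta$. These calls therefore contribute at most $4\Theta_t$ in total.

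The three contributions sum to at most $6\Theta_t$.

Now fix $i\in V_t$. The case $i=t$ is immediate, so let $i\in U_{t-1}$. The rung covering $i$ is not deleted before epoch $t$, since its holder is at least $i$. Its height starts at $X_i$ and does not fall in a merge. It can fall in step 3, by at most $6\Theta_t$. After that $o_1\ge i$, and $o_1$ never decreases, so step 3 is not triggered again before epoch $t$. At the start of epoch $t$, the rung thus has height at least $X_i-6\Theta_t$, and its holder has score at least $X_i-12\Theta_t$.

*Part 2.* Every operation preserves the following invariant: each arm $i\ge o_1$ that has been inserted has score at most the height of the rung covering it.

Suppose that $\theta$ is about to be doubled in update $u$. There are at least $r+1$ heights in $[0,1]$, decreasing in steps larger than $\theta$. So $\theta<1/r$.

Since the heights decrease, the invariant shows that each origin $o$ satisfies $X_o\ge X_i$ for all $i\in[o,u]$. Let $\lambda$ be the last arm of largest mean in $[o,u]$. It is a leader at time $u$, and
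$$\mu_\lambda-|\xi_\lambda|\le X_\lambda\le X_o\le\mu_\lambda+|\xi_o|.$$
If the depth is at most $s$, all heights therefore lie in $s$ intervals of length $2z$, where $z=\max_{i\in U_u}|\xi_i|$. One of these intervals contains at least $\lfloor r/s\rfloor+1$ heights. Since $r\ge s$, we get $\theta<2z/\lfloor r/s\rfloor\le4sz/r$.

Finally, $\Theta_t$ is either $\sigma$ or the result of a doubling in an update $u$ with $t-2W<u<t$. For such $u$ we have $z\le Z_t$. ∎

**The guards.** Block $b$ consists of the epochs $(b-1)B+1,\dots,bB$. Its *core* is the interval
$$C_b=\{i\in[n]:bB-W<i\le(b-1)B\},$$
which is contained in every window of the block. Each block has a slot, initially empty, whose occupant $g_b$ is its *guard*.

> **Algorithm 3.** Guard update at the end of epoch $t$.
>
> 1. Set $x\leftarrow t$.
> 2. Go through the blocks $b$ with $t\in C_b$ in increasing order. Whenever $x\in C_b$, offer $x$ to $b$:
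>    - if the slot is empty, put $x$ in it and stop;
>    - otherwise, if $X_x>X_{g_b}$, exchange $x$ and $g_b$.

All arms moved by this update lie in $U_t$. If $B=W$, the cores are empty and there are no guards. Otherwise, $C_b$ meets $U_t$ only if $t-W+B+2\le bB\le t+W-1$. This holds for fewer than $2W/B\le m-r$ blocks. Hence Algorithm 1 respects the memory bound on every instance.

Slot $b$ does not change once block $b$ begins. From now on $g_b$ denotes its final occupant.

**Lemma 6.**

1. Different blocks have different guards.
2. Let $t$ belong to block $b$ and let $i\in C_b\setminus A_t$. Then $g_b$ exists, lies in $A_t\cap C_b$, and satisfies $X_{g_b}\ge X_i$.
3. For each arm $i$, there are at most $2B$ epochs in which $i$ is in the window but outside the core of the current block.

*Proof.* Part 1 holds because an arm never occupies two slots.

For part 2, note that arm $i$ is offered in increasing order to the blocks whose cores contain it, and none is skipped. Indeed, if $i$ is displaced from block $b'$ in update $u$, then any later core containing $i$ also contains $u$, since $i\le u\le(b'-1)B$. As $i$ is valid but unavailable, it occupies no slot. So it was either refused by block $b$ or displaced from it. The score in a slot never decreases, and hence $X_{g_b}\ge X_i$. The guard lies in $C_b\subseteq U_{t-1}$ and is therefore available.

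For part 3, such an epoch $t$ lies in $[i,i+W-1]$ and satisfies $t<i+B$ or $t>i+W-B$. ∎

**Charging the loss.** We slice the loss of each epoch into reward levels and charge each level to an available arm. The two structures ensure that, at any one level, an arm can be charged by only $O(B)$ epochs.

**Lemma 7.** Suppose $\big\|12\Theta_t+|\xi_i|+|\xi_j|\big\|_{2\alpha}\le\rho$ for all $t,i,j$. Then
$$\sum_t\mathbb E[\ell_t]\le6\cdot4^\alpha B\rho^{2\alpha}H_\alpha .$$

*Proof.* Call a pair $(t,y)$ *lost* if $\mu^*_t-\ell_t/2<y\le\mu^*_t$. Then $\ell_t=2\int\mathbf 1[(t,y)\text{ is lost}]\,dy$. If $(t,y)$ is lost, every $j\in A_t$ has $\Delta_{j,t}\ge\ell_t>0$. Therefore $j\in S$ and
$$y-\mu_j>\Delta_{j,t}-\ell_t/2\ge\Delta_j/2.\tag{3}$$
In particular, no arm of mean at least $y$ is available.

For an arm $j$ and a level $y>\mu_j$, let $P(j,y)$ consist of the nearest arm before $j$ and the nearest arm after $j$ with mean at least $y$, when they exist. This set is not random. Any interval that contains $j$ and an arm of mean at least $y$ contains a member of $P(j,y)$.

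Consider a lost pair $(t,y)$ with $t$ in block $b$.

**Case 1:** $C_b$ contains an arm of mean at least $y$. By Lemma 6, the guard $j=g_b$ exists and is available. Charge the pair to $j$. The core contains some $i\in P(j,y)$, and $i$ is unavailable. So $X_j\ge X_i$, which implies
$$|\xi_i|+|\xi_j|\ge y-\mu_j.\tag{4}$$

**Case 2:** $C_b$ contains no such arm. Charge the pair to $j=\psi_t$. The window contains some $i\in P(j,y)$, and $i\notin C_b$. By Lemma 5,
$$12\Theta_t+|\xi_i|+|\xi_j|\ge y-\mu_j.\tag{5}$$

Now fix $j$ and $y=\mu_j+x$. For fixed $i$ and $t$, Markov's inequality bounds the probability of each of (4) and (5) by $(\rho/x)^{2\alpha}$.

Arm $j$ guards at most one block. So Case 1 charges it at most $B$ times at level $y$, and only if (4) holds for one of at most two fixed arms $i$. In Case 2, part 3 of Lemma 6 leaves a fixed set of at most $4B$ possible pairs $(i,t)$. The expected number of charges to $j$ at level $y$ is thus at most $6B(\rho/x)^{2\alpha}$.

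By (3), only $j\in S$ and $x>\Delta_j/2$ occur. Hence
$$\sum_t\mathbb E[\ell_t]\le2\sum_{j\in S}\int_{\Delta_j/2}^\infty6B\Big(\frac\rho x\Big)^{2\alpha}dx=\frac{6\cdot4^\alpha}{2\alpha-1}B\rho^{2\alpha}H_\alpha.\qquad∎$$

### 3.2 Sufficient memory case ($m\ge s$)

**Theorem 8.** Let $\alpha\ge1$ and $1\le s\le m$, and let $L$ be large. Put $\kappa=1+(s/m)^2\log W$ and run Algorithm 1 with $K=\big\lceil(\kappa^\alpha WL/q)^{\frac1{\alpha+1}}\big\rceil$. On every instance of depth at most $s$,
$$\mathbb E[R]=O_\alpha\bigg(\kappa^{\frac\alpha{\alpha+1}}\Big(\frac{WL}{m-s+1}\Big)^{\frac1{\alpha+1}}\sum_{i\in S}\Delta_i^{1-2\alpha}\bigg).$$

*Proof.* Since $L$ is large, $WK\le L$ and $\log(WL)=O_\alpha(K)$. By Lemma 5 and (2), $\Theta_t\le\sigma+16(s/m)Z_t$. By (1), Lemma 7 applies with $\rho^2=O_\alpha(\kappa/K)$. Combining it with Lemma 3 and $B\le7W/q$ gives
$$\mathbb E[R]=O_\alpha\Big(K+\frac{WL}q\cdot\frac{\kappa^\alpha}{K^\alpha}\Big)H_\alpha=O_\alpha(K)H_\alpha.\qquad∎$$

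### 3.3 Insufficient memory case ($m<s$)

The next bound needs no assumption on the depth.

**Theorem 9.** Let $\alpha\ge1$ and let $L$ be large. Run Algorithm 1 with parameter $s=0$ and $K=\lceil m^2\log W\rceil$. On every instance,
$$\mathbb E[R]=O_\alpha\Big(\frac{WL}{m(W+m^{2\alpha})}\sum_{i\in S}\Delta_i^{1-2\alpha}\Big)\qquad\text{and}\qquad\mathbb E[R]=O\Big(\frac Tm\Big).$$

*Proof.* Here $\sigma\sqrt{\log W}\le1/m$, and Lemma 5 gives $\Theta_t\le5/m$. Lemma 7 with $\rho=O_\alpha(1/m)$ yields
$$\sum_t\mathbb E[\ell_t]=O_\alpha\big(Wm^{-2\alpha-1}\big)H_\alpha.\tag{6}$$
Lemma 5 also gives $\ell_t\le12\Theta_t+2Z_t$, so $\mathbb E[\ell_t]=O(1/m)$. Arm $t$ is available in epoch $t$, so $\ell_t=0$ unless $t\in S$. Therefore
$$\sum_t\mathbb E[\ell_t]=O(|S|/m).\tag{7}$$
For the first claim, use $|S|\le H_\alpha$ and insert the smaller of (6) and (7) into Lemma 3. For the second, use (7) with $|S|\le n$. In both cases the other terms of Lemma 3 are dominated because $L$ is large. ∎

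## 4 Gap-Dependent Regret Lower Bounds

We prove one lower bound on each side of the threshold $m=s$. Section 4.1 describes the instances and Section 4.2 analyzes them.

**Theorem 10.** Let $\alpha\ge1$ and $4\le s\le m\le W-2$, and put $d=W-1-m$. If $L\ge W(16W^2)^{2\alpha+2}$, then
$$F_\alpha(m,s)\ge\frac{16^{-\alpha}}{48}\cdot\frac dW\Big(\frac{dL}{m-s+1}\Big)^{\frac1{\alpha+1}}.$$

**Theorem 11.** Let $\alpha\ge1$ and $m<s\le W-1$. Then $F_\alpha(m,s)=\Omega_\alpha\big(\frac L{m(W+m^{2\alpha})}\big)$. If $s>2m$, then $F_\alpha(m,s)=\Omega_\alpha\big(\frac{WL}{m(W+m^{2\alpha})}\big)$. Moreover, if $m\le W/2-1$, every algorithm has regret $\Omega(T/m)$ on some instance.

If $4\le m\le W/2$, then $d\ge W/4$. If also $m\ge s\sqrt{\log W}$, then $\kappa\le2$ and $m-s+1=\Theta(m)$. Comparing with Theorems 8 and 9 gives the following.

**Corollary 12.** Let $L$ be large.

1. For $4\le s\le m\le W/2$, Theorem 8 is optimal up to $O_\alpha(\kappa^{\frac\alpha{\alpha+1}})$. If also $m\ge s\sqrt{\log W}$, then $F_\alpha(m,s)=\Theta_\alpha\big((WL/m)^{\frac1{\alpha+1}}\big)$.
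2. For $s>2m$, we have $F_\alpha(m,s)=\Theta_\alpha\big(\frac{WL}{m(W+m^{2\alpha})}\big)$.
3. For $m\le W/2-1$, the minimax regret is $\Theta(T/m)$.

### 4.1 The construction of the hard instances

All rewards are Bernoulli. In this section we subtract $W$ from the indices of arms and epochs. The arms $-W+1,\dots,0$ always have mean $1$. Since $n\ge3W$, the stream continues at least to index $2W$.

**Instances for Theorem 10.** Let $q=m-s+1$ and set
$$h=s-4,\qquad N=q+2+\lceil d/2\rceil,\qquad k=\min\{2(q+2),N\},\qquad J=\lfloor N/k\rfloor,$$
$$\gamma=\frac1{8W},\qquad\varepsilon=\Big(\frac q{dL}\Big)^{\frac1{2\alpha+2}}.$$
The assumption on $L$ gives $\varepsilon\le\gamma/(2W)$. Starting from arm $0$, the *twin* instance has means
$$\nu_0:\quad\underbrace{1,\ \tfrac34-\gamma,\dots,\tfrac34-h\gamma}_{\text{steps}},\ \underbrace{0,\dots,0}_{\lfloor d/2\rfloor},\ \underbrace{v_1,\dots,v_1}_{k},\ \dots,\ \underbrace{v_J,\dots,v_J}_{k},\ 1,1,\dots$$
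where $v_b=\frac14+b\gamma\le\frac38$. The arms $0,\dots,h$ are the *steps*, and each has mean at least $5/8$. The $k$ arms of mean $v_b$ form the $b$-th *plateau*. Let $G$ be the set of all plateau arms. The last of them has index at most $h+\lfloor d/2\rfloor+N=W-2$.

For $j\in G$, let $\tau(j)$ be the last arm of its plateau. The instance $\nu_j$ is obtained from $\nu_0$ by raising $\mu_j$ by $\varepsilon$ and giving every arm after $\tau(j)$ mean $0$.

In $\nu_0$, a leader is a step or the newest arm. In $\nu_j$, it may also be $j$ or $\tau(j)$. All these instances thus have depth at most $(h+1)+3=s$.

**Instances for Theorem 11.** For an integer $e$ with $m<e\le s$, let $D=\lfloor(W-2)/(e-1)\rfloor$. Choose indices $0=p_1<\dots<p_e=W-2$ at distance at least $D$ from each other. In the instance $\eta_e$, arm $p_i$ has mean $1-\frac{i-1}{2e}$, and every other arm of positive index has mean $0$.

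Before time $W-2$ the arm $p_e$ has not arrived, and after that time $p_1\notin U_t$. At time $W-2$ the newest arm is $p_e$ itself. So the depth of $\eta_e$ is at most $e$.

### 4.2 The proof of the lower bounds

Fix an algorithm with $\mathbb E[R]\le F\cdot H_\alpha$ on all instances of depth at most $s$. Write $\Pr_j$ and $\mathbb E_j$ for probability and expectation under $\nu_j$. For $j\in G$, let $E_j$ be the event that $M_{\tau(j)}$ misses arm $j$ or misses a step.

We show that the memory forces many of these events, that the twin limits exploration, and that $E_j$ must be rare when $j$ is the raised arm.

**Lemma 13.** $\sum_{j\in G}\Pr_0[E_j]\ge d/8$.

*Proof.* Consider the memory at the end of a plateau. If it misses a step, all $k$ events of the plateau occur. Otherwise it holds at most $m-(s-3)=q+2$ arms of the plateau. So at least $J(k-q-2)$ events occur on every outcome. If $k=N$, this number is $\lceil d/2\rceil$. If $k=2(q+2)$, it is $Jk/2\ge N/4\ge d/8$. ∎

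**Lemma 14.** $\sum_{j\in G}\mathbb E_0[T_j]\le\frac12\cdot16^\alpha FW$.

*Proof.* Every window of $\nu_0$ contains an arm of mean $1$. At most $W$ arms are ever suboptimal, and their gaps are at least $1/4$. Hence $H_\alpha(\nu_0)\le4^{2\alpha-1}W$. Each pull of an arm in $G$ costs at least $1/2$. ∎

**Lemma 15.** For every $j\in G$, $\Pr_j[E_j]\le24F\varepsilon^2$.

*Proof.* In $\nu_j$ we have $S\subseteq\{1,\dots,2W\}$. The other arms of the plateau of $j$ have gap at least $\varepsilon$, and all remaining arms of $S$ have gap at least $\gamma$. Since $\varepsilon\le\gamma/(2W)$ and $\alpha\ge1$,
$$H_\alpha(\nu_j)\le k\varepsilon^{1-2\alpha}+2W\gamma^{1-2\alpha}\le2k\varepsilon^{1-2\alpha}.$$

Every window that starts at a nonnegative index is played after epoch $\tau(j)$. Suppose $E_j$ occurs.

- If step $i$ is missing, every pull in the window starting at $i$ costs at least $\gamma$. The regret is at least $\gamma L\ge d\varepsilon L/2$.
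- If $j$ is missing, every pull in the windows starting at $h+1,\dots,j$ costs at least $\varepsilon$. There are at least $\lfloor d/2\rfloor+1$ such windows, so the regret is again at least $d\varepsilon L/2$.

Thus $\Pr_j[E_j]\cdot d\varepsilon L/2\le2Fk\varepsilon^{1-2\alpha}$. The claim follows from $k\le6q$ and $q\varepsilon^{-2\alpha}/(dL)=\varepsilon^2$. ∎

*Proof of Theorem 10.* Up to arm $\tau(j)$, the instances $\nu_0$ and $\nu_j$ differ only at $j$. Apply Lemma 4 to each $E_j$ and sum over the at most $W$ arms of $G$. By Lemmas 13–15,
$$\frac d8\le2\sum_{j\in G}\Pr\nolimits_j[E_j]+6\varepsilon^2\sum_{j\in G}\mathbb E_0[T_j]\le(48+3\cdot16^\alpha)FW\varepsilon^2\le6\cdot16^\alpha FW\varepsilon^2 .$$
Substituting $\varepsilon^{-2}=(dL/q)^{\frac1{\alpha+1}}$ proves the theorem. ∎

*Proof of Theorem 11.* In $\eta_e$, every positive gap of an arm $p_i$ is at least $1/(2e)$. At most $2W$ other arms are ever suboptimal, and their gaps are at least $1/2$. So
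$$H_\alpha(\eta_e)\le4^\alpha(W+e^{2\alpha}).$$

The memory $M_{W-2}$ misses at least $e-m$ of the arms $p_i$. If $p_i$ is missing and $i\ge2$, every pull in the windows starting in $(p_{i-1},p_i]$ costs at least $1/(2e)$. If $p_1$ is missing, the same holds for the window starting at $0$. These sets of windows are disjoint, so on every outcome
$$R\ge\frac L{2e}\big(1+(e-m-1)D\big).$$

Taking $e=m+1$ gives the first claim. If $s>2m$, take $e=2m+1$. Then $(e-m-1)D=m\lfloor\frac{W-2}{2m}\rfloor\ge\frac{W-2}4$. Hence $R\ge\frac{WL}{8e}$, which gives the second claim.

For the last claim, concatenate $\lfloor n/(3W)\rfloor$ copies of the first $3W$ arms of $\eta_{2m+1}$ and pad the stream arbitrarily. The windows used above lie within a single copy. Each copy therefore contributes $\Omega(WL/m)$, and the total is $\Omega(T/m)$. ∎

## A Omitted Proofs in Section 2

### A.1 Proof of Lemma 3

The first $K$ pulls of an arm cost nothing unless the arm is in $S$. They contribute at most $K|S|$ in total.

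Draw $WL$ rewards of each arm in advance, and let $c(u)=\sqrt{2\log(WL)/u}$. Call an arm *accurate* if, for every $u\le WL$, the average of its first $u$ rewards is within $c(u)$ of its mean. By Hoeffding's inequality, an arm is inaccurate with probability at most $2(WL)^{-3}$. Only the at most $W|S|$ epochs whose windows meet $S$ can incur regret. So the epochs whose windows contain an inaccurate arm contribute at most
$$W|S|\cdot L\cdot2W(WL)^{-3}\le2|S|$$
in expectation.

In any other epoch $t$, suppose UCB pulls an arm $j$ that has been pulled $u$ times. Comparing its index with that of the best available arm gives $\Delta_{j,t}\le\ell_t+2c(u)$. The pulls with $\Delta_{j,t}\le2\ell_t$ contribute at most $2L\sum_t\ell_t$.

Every other pull has $j\in S$ and $\Delta_j\le\Delta_{j,t}\le4c(u)$. This forces
$$u\le u_j:=\min\{WL,\ 32\log(WL)/\Delta_j^2\}.$$
The total cost of such pulls of $j$ is at most
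$$\sum_{1\le u\le u_j}4c(u)\le8\sqrt{2u_j\log(WL)}\le\min\Big\{\frac{64\log(WL)}{\Delta_j},\ 12\sqrt{WL\log(WL)}\Big\}.$$
Summing over $j\in S$ completes the proof. ∎

### A.2 Proof of Lemma 4

Let $P$ and $Q$ be the laws under $\nu$ and $\nu'$ of the history through epoch $\tau$, including the player's randomness. No arm after $\tau$ has been pulled by then. The divergence decomposition [LS20, Lemma 15.1] states that $\mathrm{KL}(P\|Q)$ is the sum over arms of the expected number of pulls under $P$ times the divergence between the two reward distributions. Bounding the Bernoulli divergence by the $\chi^2$-divergence gives
$$\mathrm{KL}(P\|Q)\le\mathbb E_\nu[T_j]\cdot\frac{\varepsilon^2}{(v+\varepsilon)(1-v-\varepsilon)}\le6\varepsilon^2\,\mathbb E_\nu[T_j].$$
The Donsker–Varadhan inequality states that $\mathbb E_P[f]\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q[\exp f]$ for bounded $f$. With $f=\mathbf 1_E$ we obtain
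$$P(E)\le\mathrm{KL}(P\|Q)+\log\big(1+(\exp(1)-1)Q(E)\big)\le\mathrm{KL}(P\|Q)+2Q(E).\qquad∎$$
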